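# The smallest support of a radial basis function for approximating noisy scattered data on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Hesse, Sloan and Womersley studied smoothing on the sphere $\mathbb S^d$, $d\ge2$, with a fixed kernel whose native space is $H^s$, $s>d/2$. For the discrepancy principle they obtained an $L_2$ error of order $h^s\|f\|_{H^s}+h^{d/2}\|\boldsymbol\varepsilon\|_2$, where $h$ is the mesh norm and $\boldsymbol\varepsilon$ is the noise. We determine how far the support of the kernel can shrink before this bound is lost. If $\beta>2s/\pi$, a zonal kernel of support radius $\beta h\log(1/h)$ retains the bound for all point sets of mesh norm at most $h$. If $\beta<2s/\pi$, there are quasi-uniform point sets on which every zonal kernel of that radius fails, even for exact constant data. We also find the sharp radius when $f$ is measured in the normalized native space norm and the number of points is prescribed. In that case the lower bound holds for every point set, and extremal systems attain it to leading order.

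## 1 Introduction

This paper is concerned with the conflict between accuracy and sparsity when noisy scattered data on the unit sphere $\mathbb S^d$ are fitted by radial basis functions. A kernel with a small support gives a sparse linear system, but if the support is too small then its translates approximate poorly.

Our starting point is the work of Hesse, Sloan and Womersley [7]. The values of $f$ on a set $X$ of $N$ points are corrupted by a deterministic noise vector $\boldsymbol\varepsilon$. They are fitted by penalized least squares, using a kernel $\phi$ with native space $H^s$. If the smoothing parameter is chosen by Morozov's discrepancy principle and the mesh norm $h_X$ is small, then by [7, Theorem 4.1] the approximation satisfies
$$\|f^{\boldsymbol\varepsilon}-f\|_{L_2}\le C\big(h_X^s\|f\|+h_X^{d/2}\|\boldsymbol\varepsilon\|_2\big),\tag{1.1}$$
where $\|f\|$ is either the $H^s$ norm or the native space norm. Compactly supported kernels are recommended in [7] because they lead to sparse matrices. However, $C$ depends on the kernel, and a fixed kernel fills a fixed proportion of the matrix. In the example of [7] this proportion is one quarter.

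We ask how small the support radius $\delta$ can be if the kernel may change with $X$ while $C$ stays bounded. The two norms of $f$ then lead to different problems, and we solve both to leading order.

For the $H^s$ norm and arbitrary point sets with $h_X\le h$, the threshold is
$$\delta\sim\frac{2s}{\pi}\,h\log\frac1h$$
(Corollary 4.1). Above it, one kernel serves all such point sets, and for quasi-uniform points with $h_X\asymp h$ the matrix has $O(\log^dN)$ nonzero entries per row. Below it, one point set defeats all zonal kernels and all rules for computing the coefficients.

For the native space norm, with the largest Fourier coefficient of the kernel normalized to one, let $N$ be the dimension of the spherical polynomials of degree at most $L$. The threshold for the rate $L^{-s}\asymp N^{-s/d}$ is then $\delta\sim2sL^{-1}\log L$ (Theorem 4.3). No set of $N$ points does better, and the extremal systems of [15], on which the example in [7] is based, attain it.

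Earlier work on this trade-off mostly concerns dilates of one function; see [18]. Wu [19] showed that compactly supported radial functions in several variables do not satisfy the Strang–Fix conditions. For Matérn kernels of Sobolev order $t$ and length scale $\rho$ on the torus, Sanz-Alonso [13, Theorem 3.2] showed that scaling contributes an interpolation error of exact order $(h/\rho)^{2t}$ on quasi-uniform points. Xiang, Dai, Genton and Wang [20] retain optimal statistical rates with shrinking supports. Small saturation errors are the subject of [10]. The multiscale method of [8] and the localized bases of [6] gain efficiency in other ways, by using several kernels or by changing the basis. We are not aware of an earlier determination of the optimal radius over all zonal kernels.

Several ingredients are classical. Our kernel has the Dolph–Chebyshev profile [5], a close relative of the windows used in nonuniform Fourier transforms [1]. The frequency $\pi/(2h)$ is that of Beurling's sampling theorem [2], and we use the error doubling argument of [14]. The main work lies in the lower bound, since a kernel chosen after the points can have zeros at the frequencies where those points resonate. We construct one point set that resonates at a dense range of frequencies, each in its own band of latitudes.

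Section 2 contains background material, and Sect. 3 introduces the approximation and the kernels. The main results are stated in Sect. 4 and proved in Sects. 5, 6 and 7. Section 8 contains concluding remarks.

## 2 Notation and background

Throughout, $d\ge2$ and $s>d/2$. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they and the constants implied by $\asymp$ depend only on $d$ and $s$.

### 2.1 Point sets and function spaces

We write $\operatorname{dist}$ for the geodesic distance. A set $X=\{\mathbf x_1,\dots,\mathbf x_N\}\subset\mathbb S^d$ has mesh norm $h_X=\max_{\mathbf y}\min_j\operatorname{dist}(\mathbf y,\mathbf x_j)$. For $0<q\le\pi$, it is *$q$-separated* if distinct points are at least $q$ apart, in which case $N\le Cq^{-d}$. A family of sets is *quasi-uniform* if each is separated by a fixed multiple of its mesh norm. We put $\|g\|_X^2=\sum_jg(\mathbf x_j)^2$.

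Let $Y_{\ell,k}$, $1\le k\le Z_\ell$, be a real orthonormal basis of the spherical harmonics of degree $\ell$. The numbers $Z_\ell$ increase with $\ell$ and are asymptotic to a multiple of $\ell^{d-1}$. The Sobolev norm is given by
$$\|f\|_{H^s}^2=\sum_{\ell,k}(\ell+1)^{2s}|\widehat f_{\ell,k}|^2 .$$
For real $L\ge0$, let $\mathbb P_L$ be the space of spherical polynomials of degree at most $L$, and $\Pi_L$ the orthogonal projection onto it. We set
$$\nu=\frac{d-1}2,\qquad z_\ell=\ell+\nu,\qquad R_\ell=\frac{P_\ell^{(\nu-1/2,\nu-1/2)}}{P_\ell^{(\nu-1/2,\nu-1/2)}(1)},$$
where $P_\ell^{(\cdot,\cdot)}$ is the Jacobi polynomial. By [16, Theorem 7.32.2],
$$|R_\ell(\cos\theta)|\le C(z_\ell\theta)^{-\nu},\qquad0<\theta\le\pi/2.\tag{2.1}$$

M. Riesz's lemma for trigonometric polynomials [3, Sect. 5.1], applied on great circles, gives the following. If $p\in\mathbb P_n$, $n\ge1$, and $|p|$ is maximal at $\mathbf x$, then
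$$|p(\mathbf y)|\ge\|p\|_\infty\cos\big(n\operatorname{dist}(\mathbf x,\mathbf y)\big)\quad\text{whenever }n\operatorname{dist}(\mathbf x,\mathbf y)\le\pi/2.\tag{2.2}$$

### 2.2 Zonal kernels with small support

A *zonal kernel* is a continuous real function $\phi(\mathbf x,\mathbf y)=\Phi(\operatorname{dist}(\mathbf x,\mathbf y))$. It has *support radius at most $\delta$* if $\Phi(\theta)=0$ for $\theta>\delta$. Its integral operator $\mathcal T$ multiplies the harmonics of degree $\ell$ by
$$a_\ell=|\mathbb S^{d-1}|\int_0^\pi\Phi(\theta)R_\ell(\cos\theta)\sin^{2\nu}\theta\,d\theta .$$
We call $\phi$ *admissible* if $a_\ell\asymp(\ell+1)^{-2s}$, with constants that may depend on $\phi$. These are the kernels of [7, Theorem 4.1]. Their native space is $H^s$, with norm $\|f\|_\phi^2=\sum_{\ell,k}a_\ell^{-1}|\widehat f_{\ell,k}|^2$.

The following Paley–Wiener type facts are standard.

**Lemma 2.1** (a) *Let $\phi$ be zonal with support radius at most $\delta<\pi$. Then $a_\ell=a(z_\ell)$ for an even entire function $a$ that is real on $\mathbb R$, tends to zero at $\pm\infty$, and satisfies*
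$$|a(z)|\le Me^{\delta|\operatorname{Im}z|},\qquad M:=\max_{\mathbb R}|a|.\tag{2.3}$$

(b) *Let $G$ be even and entire of exponential type at most $\delta$. Suppose that on $\mathbb R$ it is real and $O((1+|x|)^{-t})$ for some $t>d$. Then*
$$k_G(\theta):=\sum_{\ell\ge0}G(z_\ell)\frac{Z_\ell}{|\mathbb S^d|}R_\ell(\cos\theta)$$
*defines a zonal kernel with coefficients $G(z_\ell)$ and support radius at most $\delta$.*

*Proof* The Dirichlet–Mehler formula [4, (18.10.1)] reads
$$R_\ell(\cos\theta)=c\,(\sin\theta)^{1-2\nu}\int_0^\theta\cos(z_\ell t)(\cos t-\cos\theta)^{\nu-1}dt .$$
It gives $a(z)=\int_0^\delta b(t)\cos(zt)\,dt$ with $b$ bounded. Part (a) follows from the Riemann–Lebesgue lemma and the Phragmén–Lindelöf principle.

In (b) the series converges uniformly, and $G(z)=\int_0^\delta b(t)\cos(zt)\,dt$ with $b$ continuous. Since $z_\ell^2$ is the eigenvalue of $\nu^2-\Delta$ in degree $\ell$, the integral operator is $\int_0^\delta b(t)\cos\big(t\sqrt{\nu^2-\Delta}\big)dt$. Solutions of $v_{tt}=\Delta v-\nu^2v$ propagate with speed at most one, which proves the claim. □

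For $\boldsymbol\alpha\in\mathbb R^N$ put $S_\ell(\boldsymbol\alpha)=\sum_k\big(\sum_j\alpha_jY_{\ell,k}(\mathbf x_j)\big)^2$. The addition theorem and Parseval's identity give
$$\sum_\ell G(z_\ell)S_\ell(\boldsymbol\alpha)=\sum_{i,j}\alpha_i\alpha_jk_G(\operatorname{dist}(\mathbf x_i,\mathbf x_j)),\qquad\Big\|\sum_j\alpha_j\phi(\cdot,\mathbf x_j)\Big\|_{L_2}^2=\sum_\ell a_\ell^2S_\ell(\boldsymbol\alpha).\tag{2.4}$$

We fix an even Schwartz function $\chi\ge0$ that is entire of exponential type at most one and satisfies $\chi\ge1$ on $[-1,1]$. A multiple of the squared Fourier transform of an even, nonnegative, smooth bump on $[-1/2,1/2]$ will do.

**Lemma 2.2** *If $X$ is $q$-separated and $p\in\mathbb P_n$, then $\|p\|_X\le C(n+1/q)^{d/2}\|p\|_{L_2}$.*

*Proof* Let $\Lambda=n+\nu+1/q$ and $G(z)=\chi(z/\Lambda)$. The support radius of $k_G$ is less than $q$, so (2.4) gives
$$\sum_{\ell\le n}S_\ell(\boldsymbol\alpha)\le k_G(0)\|\boldsymbol\alpha\|_2^2\le C\Lambda^d\|\boldsymbol\alpha\|_2^2 .$$
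Hence $|\sum_j\alpha_jp(\mathbf x_j)|\le C\Lambda^{d/2}\|\boldsymbol\alpha\|_2\|p\|_{L_2}$ for all $\boldsymbol\alpha$. □

## 3 Smoothing approximation and the choice of kernel

Let $\phi$ be admissible, $f\in H^s$, and $F_j=f(\mathbf x_j)+\varepsilon_j$. For $\lambda>0$ the minimizer over $H^s$ of
$$\sum_{j=1}^N\big(g(\mathbf x_j)-F_j\big)^2+\lambda\|g\|_\phi^2\tag{3.1}$$
lies in $V_{X,\phi}:=\operatorname{span}\{\phi(\cdot,\mathbf x_j):1\le j\le N\}$. If $0<\|\boldsymbol\varepsilon\|_2<\|\mathbf F\|_2$, exactly one $\lambda$ makes the first term equal to $\|\boldsymbol\varepsilon\|_2^2$ at the minimizer [7, Theorems 3.1 and 4.1]. We denote this minimizer by $f^{\boldsymbol\varepsilon}$. We let $f^{\mathbf 0}$ be the interpolant from $V_{X,\phi}$, and we put $f^{\boldsymbol\varepsilon}=0$ if $\|\boldsymbol\varepsilon\|_2\ge\|\mathbf F\|_2$. In every case
$$f^{\boldsymbol\varepsilon}\in V_{X,\phi},\qquad\|f^{\boldsymbol\varepsilon}\|_\phi\le\|f\|_\phi,\qquad\|f^{\boldsymbol\varepsilon}-f\|_X\le2\|\boldsymbol\varepsilon\|_2.\tag{3.2}$$
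For $\lambda>0$ the middle inequality follows by comparing the values of (3.1) at $f^{\boldsymbol\varepsilon}$ and at $f$.

We now define the kernels. The convolution $W=\chi*(1+|\cdot|)^{-2s}$ is even and entire of type at most one, and $W(t)\asymp(1+|t|)^{-2s}$ on $\mathbb R$. For $L\ge1$ and $0<\eta\le1$, let $\phi_{L,\eta}$ be the zonal kernel with coefficients $a_\ell=a(z_\ell)$, where
$$a(z)=\eta\,W\Big(\frac zL\Big)\left[2+\cos\left(\log\frac1\eta\cdot\sqrt{\frac{z^2}{(L+\nu)^2}-1}\right)\right].\tag{3.3}$$

**Lemma 3.1** *The kernel $\phi_{L,\eta}$ is admissible and has support radius at most $(1+\log(1/\eta))/L$. Its coefficients satisfy $a_\ell\le C$, and*
$$a_\ell\asymp\eta\,(L/\ell)^{2s}\qquad\text{for }\ell>L.\tag{3.4}$$
*If $t\in\{s,2s\}$ and $\eta\ge(2L)^{-t}$, then*
$$a_\ell\ge c(\ell+1)^{-t}\qquad\text{for }\ell\le L.\tag{3.5}$$

*Proof* The function (3.3) is even and entire of type at most $(1+\log(1/\eta))/L$, so Lemma 2.1(b) applies. For $\ell>L$ the bracket lies in $[1,3]$, which gives (3.4).

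For $\ell\le L$ put $y=z_\ell/(L+\nu)\le1$. The cosine is now a hyperbolic cosine, so $a_\ell\asymp\eta^{1-\sqrt{1-y^2}}$, and hence $c\eta^y\le a_\ell\le C$. Concavity of the logarithm gives $y\log(1+L+\nu)\le\log(1+z_\ell)$. Thus $\eta^y\ge2^{-t}(1+z_\ell)^{-t}$, which proves (3.5). □

## 4 Error of the approximation in terms of the support radius

The first theorem contains a tolerance $\eta$. The choice $\eta=h^s$ gives the full order in (1.1).

**Theorem 4.1** *Let $0<\kappa\le1/3$, $0<h\le1$ and $h^s\le\eta\le1$. There is an admissible kernel with support radius at most*
$$\frac{2h}{\pi(1-\kappa)}\Big(1+\log\frac1\eta\Big)$$
*such that, for every $X$ with $h_X\le h$, every $f\in H^s$ and every $\boldsymbol\varepsilon$,*
$$\|f^{\boldsymbol\varepsilon}-f\|_{L_2}\le C\kappa^{-d(d+2)}\big(\eta\|f\|_{H^s}+h^{d/2}\|\boldsymbol\varepsilon\|_2\big).$$

In the matching lower bound the point set is chosen first. The kernel need not be positive definite.

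**Theorem 4.2** *Let $\gamma=35(d+1)$. There is $C_0=C_0(d)$ such that, for $0<\kappa\le1/3$ and $0<h\le\kappa/C_0$, some $\kappa h/4$-separated set $X$ with $h_X\le h$ has the following property. If $\delta>0$ and $K:=C_0(1+\delta/h)/\kappa$ satisfies $K^\gamma h\le1$, then every zonal kernel $\phi$ with support radius at most $\delta$ satisfies*
$$\inf_{u\in V_{X,\phi}}\|u-1\|_{L_2}\ge K^{-\gamma}\exp\Big(-(1+\kappa)\frac{\pi\delta}{2h}\Big).$$

**Corollary 4.1** *For $\beta>0$ consider the following assertion. There is $C_\beta$ such that, for all small $h$ and every $X$ with $h_X\le h$, some admissible kernel with support radius at most $\beta h\log(1/h)$ gives*
$$\|f^{\boldsymbol\varepsilon}-f\|_{L_2}\le C_\beta\big(h^s\|f\|_{H^s}+h^{d/2}\|\boldsymbol\varepsilon\|_2\big)\quad\text{for all }f\in H^s\text{ and all }\boldsymbol\varepsilon.$$
*It is true for $\beta>2s/\pi$, with a kernel that does not depend on $X$. It is false for $\beta<2s/\pi$, even for quasi-uniform sets, $f=1$ and $\boldsymbol\varepsilon=\mathbf 0$.*

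*Proof* For $\beta>2s/\pi$ use Theorem 4.1 with $\eta=h^s$ and a small fixed $\kappa$. For $\beta<2s/\pi$ fix $\kappa$ with $s':=(1+\kappa)\pi\beta/2<s$. For small $h$, Theorem 4.2 bounds the error below by a constant times $h^{s'}(\log(1/h))^{-\gamma}$, which is not $O(h^s)$. □

For exact data the optimal error is determined up to a power of $\delta/h$. Put
$$E(X,\phi)=\sup\{\|f^{\mathbf 0}-f\|_{L_2}:\|f\|_{H^s}\le1\}.$$

**Corollary 4.2** *Let $h$ be sufficiently small and $3\le r\le(2s/\pi)\log(1/h)$. Let $X$ range over the sets with $h_X\le h$, and $\phi$ over the admissible kernels with support radius at most $rh$. Then*
$$r^{-C}e^{-\pi r/2}\le\sup_X\inf_\phi E(X,\phi)\le\inf_\phi\sup_XE(X,\phi)\le r^Ce^{-\pi r/2}.$$

*Proof* Take $\kappa=1/r$ in both theorems, and $\eta=e^{1+\pi/2}e^{-\pi r/2}$ in Theorem 4.1. □

**Remark 4.1** For quasi-uniform points with $h=h_X$, the matrix $[\phi(\mathbf x_i,\mathbf x_j)]$ in Theorem 4.1 has $O((1+\log(1/\eta))^d)$ nonzero entries per row. The order of the bound is not improved by taking $\eta$ below the relative noise level $h^{d/2}\|\boldsymbol\varepsilon\|_2/\|f\|_{H^s}$. At a fixed relative noise level, $O(N)$ nonzero entries therefore suffice.

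We turn to the native space form of (1.1). Multiplying $\phi$ by a constant changes $\|f\|_\phi$ but not $f^{\boldsymbol\varepsilon}$, so a normalization is needed. We call $\phi$ *normalized* if $\max_\ell a_\ell=1$, that is, if the embedding of the native space in $L_2$ has norm one. An *extremal system* of degree $L$ is a set of $\dim\mathbb P_L$ points that maximizes the modulus of the interpolation determinant for $\mathbb P_L$.

**Theorem 4.3** *Let $0<\kappa\le1/3$ and let $L\ge2$ be an integer.*

(i) *There is $\delta_0=\delta_0(\kappa,d)>0$ with the following property. Let $X$ be any set of at most $\dim\mathbb P_L$ points, and let $\phi$ be a normalized admissible kernel with support radius at most $\delta$, where $1/L\le\delta\le\delta_0$. Then some $f$ with $\|f\|_\phi=1$ vanishes on $X$ and satisfies*
$$\|f\|_{L_2}\ge e^{-(1+\kappa)\delta L/2}.$$

(ii) *Let $X$ be an extremal system of degree $L$, and let $L^{-s}\le\eta\le1$. There is a normalized admissible kernel with support radius at most $(1+2\log(1/\eta))/((1-\kappa)L)$ such that, for all $f\in H^s$ and all $\boldsymbol\varepsilon$, we have $\|f\|_\phi\le C\|f\|_{H^s}$ and*
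$$\|f^{\boldsymbol\varepsilon}-f\|_{L_2}\le C\kappa^{-d(d+2)}\big(\eta\|f\|_\phi+L^{-d/2}\|\boldsymbol\varepsilon\|_2\big).$$

The function in (i) has $f^{\mathbf 0}=0$. Thus an error of order $L^{-s}\|f\|_\phi+L^{-d/2}\|\boldsymbol\varepsilon\|_2$ is attainable with radius $\beta L^{-1}\log L$ if $\beta>2s$. If $\beta<2s$, it is attainable for no choice of $\dim\mathbb P_L$ points.

## 5 Sampling inequalities and proof of Theorem 4.1

For $L,B\ge1$ we say that $X$ is *$(L,B)$-sampling* if it has a $1/(BL)$-separated subset $X'$ with
$$\|p\|_{L_2}\le BL^{-d/2}\|p\|_{X'}\qquad\text{for all }p\in\mathbb P_L.$$
Part (a) of the next lemma is a spherical version of Beurling's theorem; compare [2, 12]. Part (b) and its argument are due to Marzo and Ortega-Cerdà [9].

**Lemma 5.1** *Let $0<\kappa\le1/3$. The set $X$ is $(L,C\kappa^{-d})$-sampling in each of these cases:*

(a) *$h_X\le h\le1$ and $L=(1-\kappa)\pi/(2h)$;*

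(b) *$X$ is an extremal system of degree $n\ge2$ and $L=(1-\kappa)n$.*

*Proof* Let $D_m$ be the reproducing kernel of $\mathbb P_m$, divided by its value on the diagonal. Then
$$D_m(\mathbf x,\mathbf x)=1,\qquad\|D_m(\cdot,\mathbf y)\|_{L_2}^2=\frac{|\mathbb S^d|}{\dim\mathbb P_m}\le C(m+1)^{-d}.\tag{5.1}$$

(a) Let $X'$ be a maximal $\kappa h/4$-separated subset of $X$, so that $h_{X'}\le(1+\kappa/4)h$. Since $Lh\ge1$, it has the required separation. Put $m=\lfloor\kappa\pi/(4h)\rfloor$. Then $(L+m)h_{X'}\le(1-\kappa/4)\pi/2$, so (2.2) gives
$$\|P\|_\infty\le(4/\kappa)\max_{X'}|P|,\qquad P\in\mathbb P_{L+m}.$$
For $P=pD_m(\mathbf x,\cdot)$ with $p\in\mathbb P_L$ we obtain
$$p(\mathbf x)^2\le16\kappa^{-2}\sum_{\mathbf y\in X'}p(\mathbf y)^2D_m(\mathbf x,\mathbf y)^2 .$$
Integration gives $\|p\|_{L_2}^2\le C\kappa^{-2}(\kappa L)^{-d}\|p\|_{X'}^2$, which suffices because $d\ge2$.

(b) By extremality, the Lagrange polynomials $l_j\in\mathbb P_n$ satisfy $|l_j|\le1$. By (2.2), $X$ is therefore $\pi/(2n)$-separated. With $m=\lfloor\kappa n/2\rfloor$, interpolation of $pD_m(\mathbf x,\cdot)^2\in\mathbb P_n$ gives
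$$p(\mathbf x)=\sum_jp(\mathbf x_j)D_m(\mathbf x,\mathbf x_j)^2l_j(\mathbf x).$$
Lemma 2.2 and (5.1) give $\|D_m(\mathbf x,\cdot)\|_X^2\le C\kappa^{-d}$. By the Cauchy–Schwarz inequality,
$$p(\mathbf x)^2\le C\kappa^{-d}\sum_jp(\mathbf x_j)^2D_m(\mathbf x,\mathbf x_j)^2 .$$
Integration completes the proof. □

**Proposition 5.1** *Let $X$ be $(L,B)$-sampling and $\phi=\phi_{L,\eta}$. For all $f\in H^s$ and all $\boldsymbol\varepsilon$,*
$$\|f^{\boldsymbol\varepsilon}-f\|_{L_2}\le CB^{d+2}\big(\sqrt\eta\,\|f\|_\phi+L^{-d/2}\|\boldsymbol\varepsilon\|_2\big).\tag{5.2}$$
*If $\eta\ge L^{-s}$, then also*
$$\|f^{\boldsymbol\varepsilon}-f\|_{L_2}\le CB^{d+2}\big(\eta\|f\|_{H^s}+L^{-d/2}\|\boldsymbol\varepsilon\|_2\big).\tag{5.3}$$

*Proof* Put $e=f^{\boldsymbol\varepsilon}-f$ and $v=e-\Pi_Le$. By (3.4),
$$\|v\|_{L_2}\le L^{-s}\|v\|_{H^s}\le C\sqrt\eta\,\|e\|_\phi .$$
Split $v$ into the blocks of degrees $2^kL<\ell\le2^{k+1}L$ and apply Lemma 2.2 to each. Since $s>d/2$,
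$$\|v\|_{X'}\le C\sum_{k\ge0}(2^kBL)^{d/2}(2^kL)^{-s}\|v\|_{H^s}\le C(BL)^{d/2}\sqrt\eta\,\|e\|_\phi .$$
Also $\|e\|_{L_2}\le\|v\|_{L_2}+BL^{-d/2}(\|e\|_{X'}+\|v\|_{X'})$. With (3.2) this yields
$$\|e\|_{L_2}\le CB^{1+d/2}\big(\sqrt\eta\,\|e\|_\phi+L^{-d/2}\|\boldsymbol\varepsilon\|_2\big).\tag{5.4}$$
Since $\|e\|_\phi\le2\|f\|_\phi$, we obtain (5.2).

Now let $\eta\ge L^{-s}$. From $\|f+e\|_\phi\le\|f\|_\phi$ we get $\|e\|_\phi^2\le2|(f,e)_\phi|$. By (3.5) with $t=s$, and by (3.4),
$$|(\Pi_Lf,e)_\phi|\le C\|f\|_{H^s}\|e\|_{L_2},\qquad\|f-\Pi_Lf\|_\phi\le\frac{CL^{-s}}{\sqrt\eta}\|f\|_{H^s}\le C\sqrt\eta\,\|f\|_{H^s}.$$
Therefore $\|e\|_\phi^2\le C(\|f\|_{H^s}\|e\|_{L_2}+\eta\|f\|_{H^s}^2)$. We insert this in (5.4) and use
$$CB^{1+d/2}\big(\eta\|f\|_{H^s}\|e\|_{L_2}\big)^{1/2}\le\tfrac12\|e\|_{L_2}+\tfrac12C^2B^{d+2}\eta\|f\|_{H^s}.$$
This proves (5.3). □

*Proof of Theorem 4.1* Take $\phi_{L,\eta}$ with $L=(1-\kappa)\pi/(2h)$. Then $L\ge1/h$, so $\eta\ge L^{-s}$. Apply Lemma 3.1, Lemma 5.1(a) and (5.3). □

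## 6 Proof of Theorem 4.2

We shall test an approximation against a polynomial that almost vanishes on $X$. To control the remainder we need a rough bound on the coefficients, uniform over all kernels. In this section constants depend only on $d$, and $K_0$ denotes a sufficiently large constant. The symbols $a$ and $M$ are those of Lemma 2.1(a).

### 6.1 Two estimates for kernels with small support

The first proof uses a band-limited minorant, in the manner of Ingham's inequality and of the eigenvalue bounds in [11].

**Lemma 6.1** *Let $X$ be $q$-separated, let $K_0\le K\le q^{-1/2}$, and let $\phi$ be zonal with support radius at most $Kq$. Then $u=\sum_j\alpha_j\phi(\cdot,\mathbf x_j)$ satisfies*
$$Mq^{-d/2}\|\boldsymbol\alpha\|_2\le e^{K^6}\|u\|_{L_2}.$$

*Proof* Assume $M>0$, and choose $x_0\ge0$ with $|a(x_0)|=M$. Put $\delta=Kq$ and $R=K^4/q$, so that $\delta R=K^5$.

We first find an interval of high frequencies on which $a$ is not too small. By (2.3) and Jensen's formula on $|z-x_0|\le8R$, the function $a$ has at most $12K^5$ zeros in the disc $U=\{|z-x_0|<4R\}$. Their real parts cut $[x_0+R,x_0+2R]$ into pieces, one of which has length at least $1/(13\delta)$. Let $\Lambda$ be its midpoint, and put
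$$w=\frac1{52\delta},\qquad I=[\Lambda-w,\Lambda+w].$$
Every zero in $U$ is at distance at least $w$ from $I$.

Divide $a$ by the Blaschke product of its zeros in $U$. The quotient $a_*$ has no zeros in $U$, and it satisfies $|a_*|\le Me^{4K^5}$ there and $|a_*(x_0)|\ge M$. Harnack's inequality for $\log(Me^{4K^5}/|a_*|)$ gives $|a_*|\ge Me^{-8K^5}$ on $|z-x_0|\le2R$. Each Blaschke factor has modulus at least $w/(8R)$ on $I$. Thus
$$|a|\ge M\exp(-CK^5\log K)\quad\text{on }I.\tag{6.1}$$

Next we bound $\sum_{z_\ell\in I}S_\ell(\boldsymbol\alpha)$ from below. Fix $g(t)=c(1-t^2)\chi(At)$, with $A$ so large that $\int g>0$ and $c$ so small that $g\le\mathbf 1_{[-1,1]}$. Put
$$G(z)=g\Big(\frac{z-\Lambda}w\Big)+g\Big(\frac{z+\Lambda}w\Big).$$
Then $G\le\mathbf 1_I$ on $[0,\infty)$, and $k_G$ has support radius at most $52AKq\le\pi/2$.

We have $w\ge K/52$ and $\Lambda/w\ge K^5$. As these two quantities tend to infinity, the Riemann sum $k_G(0)/(w\Lambda^{2\nu})$ tends to a positive multiple of $\int g$. For $K\ge K_0$ this and (2.1) give
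$$k_G(0)\ge cw\Lambda^{2\nu},\qquad|k_G(\theta)|\le C\theta^{-\nu}\sum_\ell|G(z_\ell)|z_\ell^\nu\le Cw\Lambda^\nu\theta^{-\nu}.$$
By separation, for each $i$,
$$\sum_{j\ne i}\frac{|k_G(\operatorname{dist}(\mathbf x_i,\mathbf x_j))|}{k_G(0)}\le C(\Lambda q)^{-\nu}K^{d-\nu}\le CK^{1-3\nu}\le\frac12,$$
where we used $\Lambda q\ge K^4$, $d=2\nu+1$ and $\nu\ge1/2$. Diagonal dominance and (2.4) now give
$$\sum_{z_\ell\in I}S_\ell(\boldsymbol\alpha)\ge cw\Lambda^{d-1}\|\boldsymbol\alpha\|_2^2\ge cq^{-d}\|\boldsymbol\alpha\|_2^2.$$
Together with (6.1) and the second identity in (2.4), this proves the lemma. □

The next lemma is the source of the sharp exponent.

**Lemma 6.2** *Let $a\not\equiv0$ be even and entire and satisfy (2.3). Let $\Omega>0$, $n\ge2$ and $m=\max_{[\Omega,n\Omega]}|a|$. Then*
$$|a(x)|\le m\,e^{\delta\Omega}(M/m)^{2/n}\qquad\text{for }-\Omega/2\le x\le\Omega/2.$$

*Proof* On $D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge\Omega\}$, the principal root satisfies $\operatorname{Re}\sqrt{\Omega^2-z^2}\ge|\operatorname{Im}z|$. Hence $a(z)\exp(-\delta\sqrt{\Omega^2-z^2})$ is bounded by $M$ in $D$. Its boundary values are bounded by $m$ where $\Omega\le|x|\le n\Omega$.

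The map $z=2\Omega\zeta/(1+\zeta^2)$ takes the unit disc conformally onto $D$, and takes $e^{it}$ to $\Omega/\cos t$. The rest of the boundary thus corresponds to arcs of total length $4\arcsin(1/n)\le2\pi/n$. The points of $[-\Omega/2,\Omega/2]$ have $|\zeta|\le1/3$, so from them these arcs have harmonic measure at most $2/n$. The two-constants theorem gives the result. □

### 6.2 A set that resonates at many frequencies

Let $\theta\in[0,\pi]$ denote colatitude. For $\ell\ge1$ consider the spherical harmonic
$$H_\ell=2^{-\nu}\sqrt{\pi\ell}\,P_\ell^{(\nu-1/2,\nu-1/2)}(\cos\theta).$$
By [16, (4.3.3) and Theorem 8.21.8], $\|H_\ell\|_{L_2}\le C$, and uniformly for $\pi/4\le\theta\le\pi/2$,
$$H_\ell=(\sin\theta)^{-\nu}\cos(z_\ell\theta-\nu\pi/2)+O(1/\ell).\tag{6.2}$$

For each integer $k\ge1$ and each $t\in2^{-k}\mathbb Z\cap[1,2^k]$, fix an open interval $B_{k,t}\subset[\pi/4,\pi/2]$ of length $8^{-k}/2$. The lengths sum to at most $1/2$, so we can take these intervals to be pairwise disjoint. For $\Omega\ge1$ and $0<\tau\le1/2$ define the closed set
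$$\Sigma(\Omega,\tau)=\mathbb S^d\setminus\bigcup_{k,t}\big\{\mathbf x:\theta(\mathbf x)\in B_{k,t},\ H_{\lceil t\Omega\rceil}(\mathbf x)\ne\tau\big\}.$$
Within each band of latitudes, only a level set of one harmonic is kept.

**Lemma 6.3** *If $\tau\Omega$ exceeds a constant depending on $d$, then every point of $\mathbb S^d$ is within $(1+2\tau)\pi/(2\Omega)$ of $\Sigma(\Omega,\tau)$.*

*Proof* On any closed interval of length $\pi+2\pi\tau$, the cosine takes a value at least $\sin\pi\tau\ge2\tau$ and a value at most $-2\tau$. By (6.2), for $\ell\ge\Omega$ the equation $H_\ell=\tau$ therefore has a solution in every closed subinterval of $[\pi/4,\pi/2]$ of length $(1+2\tau)\pi/\Omega$.

Each component of the set of omitted colatitudes lies in a single $B_{k,t}$, so it has at most this length. Moving along a meridian to its nearer endpoint proves the claim. □

**Proposition 6.1** *Let $X\subset\Sigma(\Omega,\tau)$ be $\tau/\Omega$-separated, and let $\phi$ be zonal with support radius at most $\delta$. Suppose that*
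$$K\ge\max\{K_0,(1+\delta\Omega)/\tau\},\qquad K^\gamma\le\Omega,\qquad\gamma=35(d+1).$$
*Then $\|u-1\|_{L_2}\ge K^{-\gamma}e^{-\delta\Omega}$ for every $u\in V_{X,\phi}$.*

*Proof* Put $q=\tau/\Omega$. The hypotheses imply
$$\delta\le Kq,\qquad\delta\Omega\le K,\qquad\tau\ge1/K,\qquad\Omega\ge K^{105}.$$
Let $u=\sum_j\alpha_j\phi(\cdot,\mathbf x_j)$ and $E=\|u-1\|_{L_2}$. We may assume $E\le|\mathbb S^d|^{1/2}/2$. Write $\mu(g)=\sum_j\alpha_jg(\mathbf x_j)$, so that $\mu(\mathcal Tg)=(u,g)_{L_2}$.

*Step 1: comparison of low and high frequencies.* Lemma 6.1 gives
$$Mq^{-d/2}\|\boldsymbol\alpha\|_2\le Ce^{K^6}.\tag{6.3}$$
On the other hand,
$$|\mathbb S^d|/2\le(u,1)_{L_2}=a_0\sum_j\alpha_j\le C|a_0|q^{-d/2}\|\boldsymbol\alpha\|_2 .$$
Hence $0<M\le Ce^{K^6}|a(\nu)|$.

Apply Lemma 6.2 with $n=K^6$ and $m=\max_{[\Omega,K^6\Omega]}|a|$. At $x=\nu$ it gives $(M/m)^{1-2/n}\le Ce^{K^6+K}$, so $\log(M/m)\le2K^6$. Inserting this in the same lemma, we find
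$$|a(x)|\le e^4me^{\delta\Omega},\qquad|x|\le\Omega/2.\tag{6.4}$$

*Step 2: choice of a band.* Let $P$ be the Taylor polynomial of $a$ at zero of degree $\lceil4K^7\rceil$. Cauchy's estimates on $|z|=2K^6\Omega$ give
$$|a-P|\le Me^{2K^7}2^{-4K^7}\le m/10\quad\text{on }[\Omega,K^6\Omega].$$
By Markov's inequality, $|P'|\le CK^8m/\Omega$ there. Consequently there is an interval $I\subset[\Omega,K^6\Omega]$ of length $K^{-9}\Omega$, containing a point where $|a|=m$, on which $|a|\ge m/2$.

Choose $k$ with $K^{10}\le2^k<2K^{10}$, and choose $t\in2^{-k}\mathbb Z$ with $t\Omega$ within $2^{-k}\Omega$ of the midpoint of $I$. Then $1\le t\le K^6\le2^k$. Put $\ell=\lceil t\Omega\rceil$, and let $J$ be an even integer in $[K^{68},2K^{68}]$. Since $\Omega\ge K^{105}$, we have $J<\ell$ and $z_J\le\Omega/2$. Moreover $z_j\in I$ for $|j-\ell|\le J$, so
$$|a_j|\ge m/2\qquad\text{for }|j-\ell|\le J.\tag{6.5}$$
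Let $\theta_0$ be the midpoint of $B_{k,t}$ and $b$ its length. Then $b\ge K^{-30}/16$ and $\delta\le K/\Omega\le b/4$.

*Step 3: a polynomial that almost vanishes on $X$.* Define
$$p=\Big(1-\tfrac14(\cos\theta-\cos\theta_0)^2\Big)^{J/2},\qquad\tilde p=\mathcal Tp,\qquad F=\tilde p\,(\tau-H_\ell).$$
Both $p$ and $\tilde p$ lie in $\mathbb P_J$. We have $0\le p\le1$ and $(1,p)_{L_2}\ge cJ^{-1/2}$. By Nikolskii's inequality and (6.4),
$$\|\tilde p\|_\infty\le CJ^{d/2}\|\tilde p\|_{L_2}\le CJ^{d/2}me^{\delta\Omega}.\tag{6.6}$$

By the definition of $\Sigma(\Omega,\tau)$, the function $F$ vanishes at the points of $X$ in the chosen band. For the other points, take a smooth function $\zeta$ of $\cos\theta$ that equals $0$ for $|\theta-\theta_0|\le b/8$ and $1$ for $|\theta-\theta_0|\ge b/4$, with $j$th derivative $O(b^{-j})$. As a function of $\cos\theta$, the product $\zeta p$ and its derivatives up to order $d$ are bounded by
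$$CJ^de^{-cb^2J}\le CJ^de^{-cK^8}.$$
If $\mathbf x$ is outside the band, then $\zeta=1$ on the support of $\phi(\mathbf x,\cdot)$. The Sobolev embedding and $|a_j|\le M$ therefore give
$$|\tilde p(\mathbf x)|=|\mathcal T(\zeta p)(\mathbf x)|\le CM\|\zeta p\|_{H^d}\le CMJ^de^{-cK^8}.$$
Since $\ell\le2K^6/q$, Lemma 2.2 gives $\|\tau-H_\ell\|_X\le CK^{3d}q^{-d/2}$. With (6.3) we conclude that
$$|\mu(F)|\le\|\boldsymbol\alpha\|_2\|F\|_X\le e^{-K^7}.\tag{6.7}$$

*Step 4: the two parts of $F$.* The low frequency part satisfies
$$\mu(\tau\tilde p)=\tau(u,p)_{L_2}\ge cK^{-1}J^{-1/2}-CE.$$
The product $\tilde pH_\ell$ contains only degrees $j$ with $|j-\ell|\le J$. By (6.5) it equals $\mathcal Tv$ for a polynomial $v$ of mean zero with $\|v\|_{L_2}\le(2/m)\|\tilde pH_\ell\|_{L_2}$. By (6.6),
$$|\mu(\tilde pH_\ell)|=|(u-1,v)_{L_2}|\le CJ^{d/2}e^{\delta\Omega}E.$$
These two estimates and (6.7) give
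$$cK^{-1}J^{-1/2}\le e^{-K^7}+CJ^{d/2}e^{\delta\Omega}E.$$
For $K\ge K_0$ it follows that $E\ge cK^{-1-34(d+1)}e^{-\delta\Omega}\ge K^{-\gamma}e^{-\delta\Omega}$. □

*Proof of Theorem 4.2* Put $\tau=\kappa/4$ and $\Omega=(1+\kappa)\pi/(2h)$. Let $X$ be a maximal $\tau h$-separated subset of $\Sigma(\Omega,\tau)$. It depends only on $h$ and $\kappa$. If $C_0$ is large, then Lemma 6.3 applies and gives
$$h_X\le\tau h+\frac{1+2\tau}{1+4\tau}\,h\le h.$$
Since $\Omega h\ge1$, the set is $\tau/\Omega$-separated, and $K^\gamma\le1/h\le\Omega$. Finally, $(1+\delta\Omega)/\tau\le9(1+\delta/h)/\kappa$. For $C_0\ge\max\{9,K_0\}$, Proposition 6.1 gives the result. □

**Remark 6.1** Point sets that require a logarithmic radius lie close to every finely separated set. Fix $0<\vartheta\le1/4$ and let $X$ be $q$-separated, with $q$ small. By Lemma 6.3, moving each point by at most $\vartheta q$ places it in $\Sigma(\pi/(\vartheta q),1/2)$, and the new set is $q/2$-separated. By Proposition 6.1, approximating the constant function to order $q^s$ on the new set requires $\delta\ge(s\vartheta/\pi-o(1))\,q\log(1/q)$ as $q\to0$.

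## 7 Proof of Theorem 4.3

We use the sharp Remez inequality of Tikhonov and Yuditskii [17]. Suppose that a trigonometric polynomial $Q$ of degree at most $n$ satisfies $|Q|\le1$ on $[0,2\pi)$ outside a set of measure at most $\sigma<2\pi$. Then $\|Q\|_\infty\le T_{2n}(\sec(\sigma/4))$, where $T_{2n}$ is the Chebyshev polynomial. Since $T_{2n}(\sec t)\le(\sec t+\tan t)^{2n}$ and $\log(\sec t+\tan t)\le\tan t$, this gives
$$\|Q\|_\infty\le\exp\big(2n\tan(\sigma/4)\big).\tag{7.1}$$

*Proof of Theorem 4.3* (i) List the coefficients $a_\ell$ in decreasing order, each with multiplicity $Z_\ell$, and let $m$ be entry number $N+1$. The span of the first $N+1$ corresponding harmonics contains a function $f$ that vanishes on $X$ and has $\|f\|_\phi=1$. It satisfies $\|f\|_{L_2}^2\ge m$. We must show that $m\ge e^{-(1+\kappa)\delta L}$.

The degrees with $a_\ell>m$ have total multiplicity at most $\dim\mathbb P_L$. Since $Z_\ell$ increases, there are at most $L+1$ of them. The function $a$ of Lemma 2.1(a) is even, and $2\nu$ is an integer. Hence $|a|\le m$ at all but at most $2L+d$ points of the grid $\nu+\mathbb Z$.

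Choose $x_0$ with $|a(x_0)|=M\ge1$. Let $A$ be a large integer, put $P=AL$, and form Levitan's periodization
$$Q(x)=\sum_{k\in\mathbb Z}a(x+kP)\operatorname{sinc}^2\Big(\frac{\pi(x+kP-x_0)}P\Big),\qquad\operatorname{sinc}t=\frac{\sin t}t.$$
The function being periodized is integrable and of exponential type at most $\delta+2\pi/P$. So $Q$ is a real trigonometric polynomial in $2\pi x/P$ of degree at most $n=\lfloor\delta P/(2\pi)\rfloor+1$. Also $|Q(x_0)|=M$.

The weights $\operatorname{sinc}^2$ are nonnegative and sum to one. Thus $|Q|\le m$ at all but at most $2L+d$ grid points in a period. Modulo $P$, the set $\{|Q|>m\}$ consists of at most $2n$ open intervals. The length of each exceeds the number of grid points in it by at most one, so their total length is at most $2L+d+2n$.

We apply (7.1) to $Q/m$ with $\sigma=2\pi(2L+d+2n)/P$. Using $1/L\le\delta$, we obtain
$$\log\frac1m\le2n\tan\frac\sigma4\le\delta L\Big(1+\frac{2\pi}A\Big)\frac A\pi\tan\Big(\frac\pi A\big(1+(A+d)\delta\big)\Big),$$
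provided the last argument is below $\pi/2$. If we first take $A$ large and then $\delta_0$ small, this condition holds and the right side is at most $(1+\kappa)\delta L$.

(ii) Put $L'=(1-\kappa)L$ and take $\phi_{L',\eta^2}$. It has the stated support radius by Lemma 3.1. Since $\eta^2\ge(2L')^{-2s}$, the same lemma gives $c(\ell+1)^{-2s}\le a_\ell\le C$ for all $\ell$. Hence $\|f\|_\phi\le C\|f\|_{H^s}$, and normalizing the kernel changes its norm only by a bounded factor. The error bound follows from Lemma 5.1(b) and (5.2). □

## 8 Concluding remarks

The example in [7] has $d=2$, $s=2.5$ and $h_X=0.0372$. For these values the leading term $(2s/\pi)h\log(1/h)$ is about $0.195$. A cap of this radius covers about 1% of the sphere, compared with 25% for the kernel used there. This only indicates the scale, since our constants are not optimized and we have run no numerical experiment.

In summary, the bound (1.1) survives when the support shrinks to a logarithmic multiple of the mesh norm, and in both of its forms we have found the best leading constant. The endpoint cases $\beta=2s/\pi$ and $\beta=2s$ are not decided here. The lower bound for the $H^s$ norm concerns the worst point set of a given mesh norm, and it does not exclude smaller supports for specially arranged points.
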